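# Three Conditions Characterise the KL Divergence Between a Noise and Its Translates

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual objective of a support vector machine (SVM) has recently been written as a Kullback-Leibler (KL) divergence. That representation obtains the $L^1$ penalty from a Gaussian channel with a non-linear mean, and leaves the constraints outside the divergence. We ask which penalties can be obtained from purely additive noise, and we answer the question completely in finite dimensions. A function $\psi:\mathbb R^n\to[0,\infty]$ is the KL divergence between some probability measure and its translates if and only if three conditions hold: it is lower semicontinuous and vanishes at the origin, it dominates a positive multiple of $\min(|a|^2,1)$, and its sublevel set at height $t$ meets at most $e^{t+o(t)}$ unit cubes. The noise can always be given a smooth, strictly positive density. In particular, every norm is such a divergence. On a Hilbert space, we realise every lower semicontinuous function that vanishes at the origin and dominates a Cameron-Martin energy. We also construct explicit noises that turn both SVM duals, constraints included, into unconstrained divergence minimisation.

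## 1 Introduction

Support vector machines are commonly trained through their dual problems. Let $S=(X,Y)$ be a random data pair, $\Phi$ the Hilbert space of square integrable functions of $S$, $y\in\Phi$ the label function and $K$ a covariance operator on $\Phi$. Write $\delta(x\mid A)=0$ for $x\in A$ and $\delta(x\mid A)=\infty$ otherwise. For $\varepsilon,C>0$, support vector regression minimises the following function of $\alpha\in\Phi$:

$$J_{\rm reg}(\alpha):=\tfrac12\langle\alpha,K\alpha\rangle-\langle\alpha,y\rangle+\mathbb E\big[\varepsilon|\alpha|+\delta(\alpha\mid[-C,C])\big]+\delta(\mathbb E[\alpha]\mid\{0\}).\tag{1}$$

For labels in $\{-1,1\}$, support vector classification minimises:

$$J_{\rm bin}(\alpha):=\tfrac12\langle\alpha,K\alpha\rangle-\langle\alpha,y\rangle+\mathbb E\big[\delta(Y\alpha\mid[0,C])\big]+\delta(\mathbb E[\alpha]\mid\{0\}).\tag{2}$$

Probabilistic readings of SVMs include those of Sollich (1999), Jaakkola et al. (1999) and Franc et al. (2011). Silajev (2026) identifies the first two terms of (1) and (2), up to a constant, with a divergence between Gaussian measures. He obtains the ridge penalty from an auxiliary channel that adds Gaussian noise to $\alpha$. For the penalty $\varepsilon|\alpha|$, the noise is added to $\operatorname{sign}(\alpha)\sqrt{2|\alpha|}$ instead, and the constraints are imposed separately.

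This raises a question. If the channel is kept additive and the noise is changed, which penalties appear? In other words, for which functions $\psi$ is there a random vector $W$ such that $\psi(a)$ is the divergence between the laws of $W$ and $W+a$ for every $a$?

Much of the work on this divergence starts from a given noise. Shepp (1965) relates the distinguishability of translates to Fisher information, while Nielsen (2019) and Chyzak and Nielsen (2019) derive identities and closed forms. The closest design problems come from differential privacy. Alghamdi et al. (2022) minimise the largest divergence over a range of shifts. Awan and Vadhan (2023) construct a noise with a prescribed testing trade-off at one shift, and Awan and Dong (2022) do so for all shifts, with log-concave noise, when the trade-offs form a semigroup. Outside the additive setting, Banerjee et al. (2005) match Bregman divergences with exponential families, and Richardson (2022) represents arbitrary losses by probabilistic dependency graphs. We know of no earlier description of the functions that additive noise can produce.

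We give such a description on $\mathbb R^n$. One might expect it to involve a Fourier positivity condition, since the squared Hellinger distance between translates is always conditionally negative definite (Schoenberg, 1938). No such condition appears, and neither do convexity, symmetry or continuity. The reason is that an arbitrarily small mass, placed far away, can add a prescribed bump to the divergence. We turn this observation into exact solutions by the Baire category method for subsolutions, which we borrow from the theory of differential inclusions (Cellina, 1980; Dacorogna and Marcellini, 1997).

Section 2 collects notation and standard facts. Section 3 states the characterisation, builds the ingredients of its proof, extends it to Hilbert spaces and applies it to kernel machines. Section 4 summarises the applications in Table 1. Section 5 contains the proofs of the theorems.

## 2 Preliminaries

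### 2.1 Kullback-Leibler Divergence

For Borel probability measures on a Polish space, set $D[\mu\|\nu]:=\int\ln(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $D[\mu\|\nu]:=\infty$ otherwise. The divergence is jointly convex and jointly lower semicontinuous under weak convergence. It obeys the chain rule, and it does not increase when the same Markov kernel is applied to both measures (data processing). For measurable complex $\phi$ with $|\phi|\le1$ and any event $A$, Pinsker's inequality and data processing give:

$$\Big|\int\phi\,d\mu-\int\phi\,d\nu\Big|^2\le2D[\mu\|\nu],\qquad D[\mu\|\nu]\ge\mu(A)\ln\frac1{\nu(A)}-\ln2.\tag{3}$$

These facts can be found in Polyanskiy and Wu (2025).

A *noise* is a Borel probability measure $\nu$ on a real separable Hilbert space $(H,|\cdot|)$. Its *profile* is:

$$\Psi_\nu(a):=D[\nu\|\nu_a],\qquad \nu_a(A):=\nu(A-a).$$

The map $(\nu,a)\mapsto\Psi_\nu(a)$ is jointly lower semicontinuous.

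A covariance operator $K$ is self-adjoint, positive semi-definite and trace class. Put $\|a\|_K:=\sup\{\langle\xi,a\rangle:\langle\xi,K\xi\rangle\le1\}$. This norm is finite exactly on $\operatorname{Im}(K^{1/2})$, and its closed balls are compact in $H$. By the Cameron-Martin formula (Da Prato and Zabczyk, 1992), the Gaussian measure $N(0,K)$ has profile $\frac12\|a\|_K^2$.

### 2.2 Regular Functions

Let $d(u,v):=u\ln(u/v)-u+v\ge0$, with $d(0,v)=v$ and $d(u,0)=\infty$ for $u>0$. For an integrable $f\ge0$ on $\mathbb R^n$, of any mass, define:

$$\Psi_f(a):=\int d\big(f(x),f(x-a)\big)\,dx.$$

For a probability density this is its profile. It is unchanged by translating $f$. Homogeneity, the log-sum inequality and data processing give the following, for $t>0$, countable integrable sums and noises $\mu,\nu$:

$$\Psi_{tf}=t\Psi_f,\qquad\Psi_{\sum_jf_j}\le\sum_j\Psi_{f_j},\qquad\Psi_{\mu*\nu}\le\min(\Psi_\mu,\Psi_\nu).\tag{4}$$

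Call $f$ *regular* if it is positive, smooth and integrable, and $\partial^\gamma f/f$ is bounded for every multi-index $\gamma$. All derivatives of $\ln f$ of positive order are then bounded. Hence $f(x)$ is at most a constant times the mass of $f$ within distance one of $x$, so $f$ and its derivatives vanish at infinity. We also have $\int\nabla f=0$ and:

$$\Psi_f(a)=\int f(x)\ln\frac{f(x)}{f(x-a)}\,dx.$$

In particular, $\Psi_f$ is Lipschitz with constant $\|\nabla\ln f\|_\infty\int f$.

Regularity is preserved by translations, finite positive combinations and convolution with any noise. It is also preserved by adding a non-negative function in $C_c^\infty$, and by multiplying by $e^\phi$ with $\phi\in C_c^\infty$. We fix the regular density $s(x)\propto\exp(-\sqrt{1+|x|^2})$ and put $s_\tau(x):=\tau^{-n}s(x/\tau)$.

Let $\mathcal E$ be the Fréchet space of smooth integrable functions, in which convergence means convergence in $L^1$ together with locally uniform convergence of every derivative. For $p\in\mathcal E$ we have $p*s_\tau\to p$ in $\mathcal E$ as $\tau\to0$. To check the derivatives on a ball, split $p$ with a smooth cut-off equal to one within distance one of that ball, and use that each derivative of $s_\tau$ tends to zero uniformly on $\{|x|\ge1\}$.

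## 3 Theory

### 3.1 Characterisation of Profiles

Put $\kappa(a):=\min(|a|^2,1)$. For $\psi:\mathbb R^n\to[0,\infty]$, let $\mathcal N_\psi(t)$ be the number of cubes $k+[0,1)^n$, $k\in\mathbb Z^n$, that meet $\{\psi\le t\}$.

**Theorem 1 (Characterisation).** *A function $\psi:\mathbb R^n\to[0,\infty]$ is the profile of a noise on $\mathbb R^n$ if and only if:*

- **(C1)** *$\psi$ is lower semicontinuous and $\psi(0)=0$;*
- **(C2)** *$\psi\ge c\kappa$ for some $c>0$;*
- **(C3)** *$\limsup_{t\to\infty}t^{-1}\ln\mathcal N_\psi(t)\le1$.*

*In that case the noise can be chosen with a smooth, strictly positive density.*

The conditions are easy to check in examples:

- Every norm on $\mathbb R^n$ is a profile. Every finite dimensional normed space is therefore a location family on which the KL divergence *equals* the distance.
- For $q>0$, the function $|a|^q$ is a profile exactly when $q\le2$.
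- For $\lambda>0$, the function $\lambda\ln(1+|a|)$ is a profile exactly when $\lambda\ge n$.
- The discontinuous penalty $|a|^2+\#\{i:a_i\ne0\}$ is a profile. So is $|a|^2+\delta(a\mid A)$ for every closed set $A\ni0$.
- For convex $\psi$, conditions (C1) and (C2) give $\psi(a)\ge c|a|$ for $|a|\ge1$, so (C3) is automatic.

Sufficiency follows from a stronger statement, which says that equality is typical among noises satisfying the inequality. Define the set of *subsolutions*:

$$\mathcal S_\psi:=\Big\{p\in\mathcal E:\ p\ge0,\ \int p=1,\ \Psi_p\le\psi\Big\}.$$

It is convex, and it is closed in $\mathcal E$ by lower semicontinuity.

**Theorem 2 (Generic Equality).** *Suppose that $\psi$ satisfies (C1)–(C3). Then $\mathcal S_\psi$ is non-empty and has a dense $G_\delta$ subset on which $p>0$ and $\Psi_p=\psi$ everywhere. Every noise $\nu$ with $\Psi_\nu\le\psi$ is a weak limit of such densities, and a limit in total variation if $\nu$ has a density.*

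For example, $N(0,4)$ is a limit in total variation of smooth densities whose profile is exactly that of $N(0,1)$. An exactly quadratic divergence therefore does not force Gaussian noise.

Condition (C2) is of a classical kind (compare Shepp, 1965). We prove it in a form valid in any dimension, using the truncated covariance familiar from Sazonov's theorem.

**Lemma 1 (Lower Bound at the Origin).** *For every noise $\nu$ on $H$ there is a covariance operator $K$ such that $\Psi_\nu(a)\ge\min(\|a\|_K^2,1)/128$ for all $a$.*

*Proof.* Choose $R$ with $\nu(|x|>R)\le1/8$, and let $K:=\int_{|x|\le R}x\otimes x\,d\nu$. The characteristic function satisfies $1-\operatorname{Re}\hat\nu(\xi)\le\frac12\langle\xi,K\xi\rangle+\frac14$. For $0<\sigma<\min(\|a\|_K,1)$, pick $\xi$ with $\langle\xi,K\xi\rangle\le1$ and $\langle\xi,a\rangle=\sigma$. By (3):

$$\sqrt{2\Psi_\nu(a)}\ge|\hat\nu(\xi)|\,|1-e^{i\sigma}|\ge\frac14\cdot\frac\sigma2.$$

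Let $\sigma$ increase to $\min(\|a\|_K,1)$. ∎

### 3.2 Construction of the Noise

We first need one subsolution. The critical case of (C3) leaves no constant factor to spare, so we proceed in two steps.

**Lemma 2 (Reference Density).** *If $\psi$ satisfies (C3), there is a regular density $u$ such that:*

$$\ell(a):=\sup_x\ln\frac{u(x)}{u(x-a)}\quad\text{satisfies}\quad\limsup_{|a|\to\infty}\frac{\ell(a)}{\psi(a)}\le1.\tag{5}$$

*Proof.* Replacing $\psi$ by $\min(\psi,|a|^2)$ preserves (C3), so assume that $\psi$ is finite. Enumerate the cubes as $k_j+[0,1)^n$, $j\ge1$, so that the infima $t_j$ of $\psi$ over them are non-decreasing. This is possible, and $t_j\to\infty$, because $\mathcal N_\psi$ is finite. Since $j\le\mathcal N_\psi(t_j+1)$, we have $\ln j\le(1+o(1))t_j$.

Let $\mu$ be the probability measure with mass $m_j\propto1/(j\ln^2(j+1))$ at $-k_j$. Define the regular density:

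$$u:=\sum_{i\ge0}2^{-i-1}\,s*\mu^{*i}.$$

Then $u\ge\frac12\mu*u$, and so $u(x-k_j)\ge\frac12m_ju(x)$ for all $x$. For $a$ in the $j$-th cube we obtain, as $j\to\infty$:

$$\ell(a)\le\ln(2/m_j)+\sqrt n\,\|\nabla\ln u\|_\infty\le(1+o(1))t_j\le(1+o(1))\psi(a).\qquad∎$$

For later use, note that $0\le\Psi_u(a)\le\ell(a)\le\|\nabla\ln u\|_\infty|a|$.

**Lemma 3 (Existence of a Subsolution).** *If $\psi$ satisfies (C2) and (C3), there is a regular density $f$ with $\Psi_f\le\psi$.*

*Proof.* Take $u$ and $\ell$ from Lemma 2. Choose $0=r_0<r_1<r_2<\cdots\to\infty$ such that $\ell\le(1+2^{-j-1})\psi$ on $\{|a|\ge r_j\}$ for $j\ge1$. By (C2), we can choose $R_j$ such that $|a|^2/R_j^2\le\psi(a)$ on $\{|a|\le r_j\}$. The density

$$f:=u*\sum_{j\ge1}2^{-j}N(0,R_j^2I)$$

is regular. By (4), $\Psi_f(a)\le\sum_j2^{-j}\min\big(\ell(a),|a|^2/(2R_j^2)\big)$. If $r_i\le|a|<r_{i+1}$, use the first entry of the minimum for $j\le i$ and the second for $j>i$. This gives:

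$$\Psi_f(a)\le\big[(1-2^{-i})(1+2^{-i-1})+2^{-i-1}\big]\psi(a)\le\psi(a).\qquad∎$$

The next lemma is the main device. We place a narrow peak of mass about $w$ beside a valley whose logarithmic depth is of order $1/w$. A shift that moves the valley onto the peak has a cost of order one, however small $w$ is.

**Lemma 4 (Prescribed Bump).** *Let $u$ be a regular density, define $\ell$ as in (5), and put $\ell_1(a):=\ell(a)\mathbb I\{|a|>1\}$. For every non-negative $h\in C_c^\infty(\mathbb R^n\setminus\{0\})$ and every $\eta>0$, there is a regular function $g$ of mass $m\le\eta$ such that:*

$$h-\eta\le\Psi_g\le h+\eta\kappa+m\ell_1\quad\text{on }\mathbb R^n.\tag{6}$$

*Proof.* Fix $r\in(0,1)$ such that $h=0$ on $\{|x|\le3r\}$, and put $C_h:=\|\nabla h\|_\infty+2\|h\|_\infty$. Choose $\tau\in(0,r)$ with:

$$\tau\big(C_h+\|\nabla^2h\|_\infty\big)\le\eta r^2/2.$$

Let $k$ be a smooth density supported in $\{|x|\le\tau\}$. The density $q:=(1-\tau)k+\tau u$ is regular, and $\tau u\le q\le Mu$ for some $M\ge1$. Now choose $w>0$ with:

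$$w\Big(1+\ln(M/\tau)+\sup_{|a|\le1}\ell(a)+\|\nabla^2\ln q\|_\infty\Big)\le\eta r^2/2.$$

Define the regular function:

$$g(x):=w\,q(x)\,e^{-h(-x)/w}.$$

Its mass satisfies $m\le w\le\eta$. We have $\Psi_g=I_1+I_2$, where:

$$I_1(a):=\int g(x)\ln\frac{q(x)}{q(x-a)}\,dx,\qquad I_2(a):=\frac1w\int g(x)\big(h(a-x)-h(-x)\big)\,dx.$$

The inequalities $\ln v\ge-1/v$ and $g\le wq$ give $I_1\ge-w$. The bounds on $q$ give $I_1\le m\ell+w\ln(M/\tau)$.

Since $h(-x)=0$ on the support of $k$, the function $g/w$ is the sum of $(1-\tau)k$ and a non-negative function of mass at most $\tau$. The first part contributes $(1-\tau)\,k*h$ to $I_2$. The second contributes at most $\tau\|h\|_\infty$ in absolute value. Hence $|I_2-h|\le\tau C_h$.

These estimates prove the lower bound in (6) everywhere. They also prove the upper bound for $|a|\ge r$, where $\kappa(a)\ge r^2$.

For $|a|<r$, put $V:=-\ln g$. Since $\int g\nabla V=-\int\nabla g=0$, Taylor's theorem gives:

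$$\Psi_g(a)=\int g(x)\big(V(x-a)-V(x)+a\cdot\nabla V(x)\big)\,dx\le\frac{|a|^2}2\int g(x)\sup_{|x'-x|\le r}\|\nabla^2V(x')\|\,dx.$$

The supremum is at most $\|\nabla^2\ln q\|_\infty+w^{-1}\|\nabla^2h\|_\infty\mathbb I\{|x|>r\}$, and $g$ has mass at most $w\tau$ on $\{|x|>r\}$. Therefore:

$$\Psi_g(a)\le\frac{|a|^2}2\big(w\|\nabla^2\ln q\|_\infty+\tau\|\nabla^2h\|_\infty\big)\le\eta\kappa(a).\qquad∎$$

Finally, the contributions of distant pieces add up.

**Lemma 5 (Separation).** *Let $f$ and $g$ be regular, and put $p_z:=f+g(\cdot-z)$. Then $\Psi_{p_z}\le\Psi_f+\Psi_g$ for all $z$, and $\Psi_{p_z}\to\Psi_f+\Psi_g$ locally uniformly as $|z|\to\infty$.*

*Proof.* The inequality follows from (4). For $|z|>2R$, restrict the non-negative integrand of $\Psi_{p_z}(a)$ to the two balls of radius $R$ centred at $0$ and $z$. We have $p_z\to f$ and $p_z(\cdot+z)\to g$ pointwise. Fatou's lemma, followed by $R\to\infty$, gives $\liminf\Psi_{p_z}(a)\ge\Psi_f(a)+\Psi_g(a)$.

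The norms $\|\nabla\ln p_z\|_\infty$ are bounded in $z$, so the functions $\Psi_{p_z}$ share a Lipschitz constant. Their pointwise convergence is therefore locally uniform. ∎

### 3.3 Infinite Dimensions

The density statement in Theorem 2 allows us to pass to Hilbert spaces, where the Gaussian profiles $\frac12\|\cdot\|_K^2$ serve as lower barriers.

**Theorem 3 (Profiles on Hilbert Spaces).** *Let $\psi:H\to[0,\infty]$ be lower semicontinuous with $\psi(0)=0$. If $\psi\ge\frac12\|\cdot\|_K^2$ for some covariance operator $K$, then $\psi$ is the profile of a noise on $H$. If $\psi(ta)\ge t^2\psi(a)$ for all $a\in H$ and $t\ge1$, the existence of such a $K$ is also necessary.*

In particular, this characterises the profiles that are positively homogeneous of degree two, whether or not they are quadratic forms.

### 3.4 Support Vector Machines

Theorem 1 applies to both of the following penalties:

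$$\psi_{\rm reg}(a):=\varepsilon|a|+\delta(a\mid[-C,C]),\qquad\psi_{\rm bin}(a):=\varepsilon a+\delta(a\mid[0,C]).$$

For these two we can also give explicit unimodal noises with finite moments of all orders. Staircase densities are used in differential privacy (Geng and Viswanath, 2016), and Alghamdi et al. (2022) reduce the divergences of piecewise constant densities to lattice shifts. Here we make the tails so steep that a shift by one step has finite cost, while a shift by two steps does not.

Define $T_0:=0$ and $T_{i+1}:=T_i+e^{T_i/2}$. For an integer $L\ge0$ and a real $\beta\ge1$, put:

$$v_k:=\exp\big(-\beta\,T_{\max(|k|-L,\,0)}\big),\qquad k\in\mathbb Z.$$

The *two-sided staircase* is the density proportional to $v_k$ on $[(k-\frac12)C,(k+\frac12)C)$. The *one-sided staircase* is defined in the same way, with $v_k$ replaced by $0$ for $k>0$.

**Theorem 4 (Staircase Noise).** *Let $\varepsilon,C\in(0,\infty)$. There is a two-sided staircase with profile $\psi_{\rm reg}$ and a one-sided staircase with profile $\psi_{\rm bin}$. No log-concave density has either profile.*

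We can now absorb all the constraints of (1) and (2) into the divergence. As in Silajev (2026), assume that $y\in\operatorname{Im}(K^{1/2})$. This holds for a finite sample with a non-singular Gram matrix. Take independent variables $S$, $G$, $W$ and $W_0$, where $G\sim N(0,K)$ on $\Phi$ and $W_0$ is uniform on $[0,1]$.

**Theorem 5 (Unconstrained SVM Duals).**

1. *Let $W$ have profile $\psi_{\rm reg}$. Let $\mathbb Q$ be the law of $(y+G,S,W,W_0)$, and let $\mathbb P_\alpha$ be the law of $(K\alpha+G,\ S,\ \alpha(S)+W,\ \mathbb E[\alpha]+W_0)$. For every $\alpha\in\Phi$:*
$$D[\mathbb Q\|\mathbb P_\alpha]=J_{\rm reg}(\alpha)+\tfrac12\|y\|_K^2.$$

2. *Let $Y\in\{-1,1\}$, and let $W$ have profile $\psi_{\rm bin}$ with $\varepsilon=1$. Let $\mathbb Q$ be the law of $(2y+G,S,W,W_0)$, and let $\mathbb P_\alpha$ be the law of $(K\alpha+G,\ S,\ Y\alpha(S)+W,\ \mathbb E[\alpha]+W_0)$. For every $\alpha\in\Phi$:*
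$$D[\mathbb Q\|\mathbb P_\alpha]=J_{\rm bin}(\alpha)+2\|y\|_K^2.$$

In both models $\alpha$ enters through a linear shift, and the law of $W$ does not depend on the data. The feasible set of the SVM is exactly the set on which the divergence is finite.

### 3.5 General Losses

For regression with a convex loss $\rho(y-x)$, the dual penalty is the conjugate $\rho^*(a):=\sup_r\{ar-\rho(r)\}$. Theorem 1 determines when this penalty comes from an additive channel.

**Theorem 6 (Representable Losses).** *Let $\rho:\mathbb R\to[0,\infty)$ be convex with $\rho(0)=0$. Then $\rho^*$ is a profile if and only if $\rho(r)=O(r^2)$ as $r\to0$.*

The squared, Huber and $\varepsilon$-insensitive losses meet this condition. The absolute loss and the hinge $\rho(r)=C\max(r,0)$ do not. This is why part 2 of Theorem 5 moves a linear term into the channel and uses the target $2y$.

## 4 Conclusion

We have determined all functions on $\mathbb R^n$ that are the KL divergence between a noise and its translates. Apart from semicontinuity and the value at the origin, the only restrictions are two lower bounds. Thus the mere existence of a KL representation says little about a penalty, even when the model must be additive. What distinguishes one kernel machine from another is the noise it requires, as Table 1 shows.

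Two questions remain. Our general construction gives no control of moments, and we do not know which profiles have a noise of finite variance. In infinite dimensions, our condition is shown to be necessary only for functions that scale at least quadratically.

| Algorithm | Channel input | Required profile | Additive noise |
|---|---|---|---|
| Kernel ridge regression | $\alpha$ | $\frac\varepsilon2a^2$ | $N(0,1/\varepsilon)$ (Silajev, 2026) |
| Support vector regression | $\alpha$ | $\varepsilon\lvert a\rvert+\delta(a\mid[-C,C])$ | Two-sided staircase |
| Soft margin classification | $Y\alpha$ | $a+\delta(a\mid[0,C])$ | One-sided staircase |
| Hard margin classification | $Y\alpha$ | $a+\delta(a\mid[0,\infty))$ | Density $e^x\,\mathbb I\{x<0\}$ |
| Huber regression | $\alpha$ | $\frac\varepsilon2a^2+\delta(a\mid[-C,C])$ | Exists by Theorem 1 |
| Absolute loss regression | $\alpha$ | $\delta(a\mid[-C,C])$ | None |

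*Table 1: Dual penalties and the noises that produce them. The Gaussian target is $y$ for regression and $2y$ for classification.*

## 5 Appendix

### Proof of Theorem 1

Sufficiency follows from Theorem 2, which is proved independently below. For necessity, let $\psi=\Psi_\nu$. Condition (C1) follows from Section 2.1. Condition (C2) follows from Lemma 1, since $\|a\|_K\ge|a|/\sqrt{1+\|K\|}$.

For (C3), let $A$ be a ball with $\theta:=\nu(A)>0$. If $\psi(a)\le t$, then (3) gives:

$$\nu(A-a)\ge e^{-(t+\ln2)/\theta}.$$

Pick one such $a$ in each cube that meets $\{\psi\le t\}$. Any point of $\mathbb R^n$ lies in at most $M$ of the corresponding balls $A-a$, where $M$ depends only on $A$. Summing their measures gives $\mathcal N_\psi(t)\le Me^{(t+\ln2)/\theta}$. The limit superior in (C3) is therefore at most $1/\theta$, and $\theta\to1$ as the ball grows. ∎

### Proof of Theorem 2

By Lemma 3, $\mathcal S_\psi$ is non-empty. It is closed in a Fréchet space, so it is a Baire space.

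**Step 1: strict subsolutions are dense.** Take $u$ and $\ell$ from Lemma 2, and $\ell_1$ as in Lemma 4. Define the finite function:

$$\omega:=\kappa+\max(\ell_1-\psi,0).$$

Condition (C3) forces $\psi\to\infty$ at infinity. Together with (C2) and (5), this shows that $\omega/\psi$ is bounded on $\mathbb R^n\setminus\{0\}$ and tends to zero at infinity. For small $c_0>0$, the function $\psi-c_0\omega$ is thus at least $\psi/2$ everywhere and at least $(1-o(1))\psi$ at infinity. It therefore satisfies (C2) and (C3). Lemma 3 gives a regular density $f_0$ with $\Psi_{f_0}+c_0\omega\le\psi$.

Call a density $f$ *strict* if it is regular and $\Psi_f+c\omega\le\psi$ for some $c>0$. For $p\in\mathcal S_\psi$ and $0<\tau<1$, the density $(1-\tau)\,p*s_\tau+\tau f_0$ is strict by (4), with $c=\tau c_0$. It converges to $p$ in $\mathcal E$ as $\tau\to0$.

**Step 2: the open sets.** Consider the countably many pairs $(B,t)$ in which $B\not\ni0$ is a closed ball with rational centre and radius, and $t<\min_B\psi$ is rational. Put:

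$$\mathcal U_{B,t}:=\{p\in\mathcal S_\psi:\Psi_p>t\text{ on }B\}.$$

This set is open in $\mathcal S_\psi$, by joint lower semicontinuity and the compactness of $B$.

**Step 3: these sets are dense.** By Step 1, it suffices to approximate a strict $f$, with constant $c$, by elements of $\mathcal U_{B,t}$. Since $\Psi_f$ is continuous, the deficit $\Delta:=\psi-\Psi_f\ge c\omega$ is lower semicontinuous. On $B$ we have $\Delta>\max(t-\Psi_f,0)$.

Each point of $B$ therefore has a neighbourhood, avoiding $0$, on which some constant lies strictly between these two functions. Combine finitely many such constants using non-negative smooth cut-offs, supported in these neighbourhoods, whose sum is one on $B$ and at most one elsewhere. This gives $h_0\in C_c^\infty(\mathbb R^n\setminus\{0\})$ with $0\le h_0\le\Delta$ everywhere and $\Psi_f+h_0>t$ on $B$. For small $\theta\in(0,1)$, the function $h:=(1-\theta)h_0$ satisfies:

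$$0\le h\le(1-\theta)\Delta,\qquad\min_B(\Psi_f+h)>t.\tag{7}$$

Let $\eta>0$ satisfy $\eta(1+1/c)\le\theta$. Take $g$, of mass $m\le\eta$, from Lemma 4, and define the regular density:

$$p_z:=(1-m)f+g(\cdot-z).$$

By (6), (7) and the definition of $\omega$:

$$\Psi_g\le h+\eta\omega+m\psi\le(1-\theta+\eta/c)\Delta+m\psi\le(1-m)\Delta+m\psi.$$

Hence $\Psi_{p_z}\le(1-m)\Psi_f+\Psi_g\le\psi$, and $p_z\in\mathcal S_\psi$ for every $z$.

By Lemma 5, as $|z|\to\infty$ the functions $\Psi_{p_z}$ converge uniformly on $B$ to:

$$(1-m)\Psi_f+\Psi_g\ge\Psi_f+h-\eta(1+\Psi_f).$$

By (7), we have $p_z\in\mathcal U_{B,t}$ once $\eta$ is small and then $|z|$ is large.

Finally, $p_z-f=-mf+g(\cdot-z)$ has $L^1$ norm at most $2\eta$. On any compact set, every derivative of $g(\cdot-z)$ tends to zero uniformly as $|z|\to\infty$. Choosing $\eta$ small and then $|z|$ large thus places $p_z$ in any given neighbourhood of $f$ in $\mathcal E$.

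**Step 4: intersection.** The sets $\{p\in\mathcal S_\psi:\min_{|x|\le j}p(x)>0\}$, $j\in\mathbb N$, are open. They are dense because they contain all strict densities. By Baire's theorem, their intersection with all the sets $\mathcal U_{B,t}$ is a dense $G_\delta$.

Let $p$ lie in this intersection, so that $p>0$. Take $a\ne0$ and a rational $t<\psi(a)$. By (C1), there is a pair $(B,t)$ as in Step 2 with $a\in B$, and so $\Psi_p(a)>t$. Hence $\Psi_p(a)=\psi(a)$, including when $\psi(a)=\infty$. Both functions vanish at $0$.

For the last claim, if $\Psi_\nu\le\psi$ then $\nu*s_\tau\in\mathcal S_\psi$ by (4). These densities converge to $\nu$ weakly, and in total variation if $\nu$ has a density. Each of them is an $L^1$ limit of densities from the $G_\delta$ set. ∎

### Proof of Theorem 3

**Necessity.** Let $\psi$ be a profile with the stated scaling property, and take $K$ from Lemma 1. If $1\le t<\|a\|_K$, then $\psi(a)\ge t^2\psi(a/t)\ge t^2/128$. Together with Lemma 1 for $\|a\|_K\le1$, this gives $\psi\ge\|\cdot\|_K^2/128=\frac12\|\cdot\|_{64K}^2$.

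**Sufficiency.** By Theorem 1 we may assume that $\dim H=\infty$, and by enlarging $K$ that it is injective. The sublevel sets of $\psi$ are closed subsets of balls of $\|\cdot\|_K$, so they are compact. Let $P_n$ project onto the first $n$ eigenvectors of $K$, and define on $P_nH$:

$$\psi_n(b):=\inf\{\psi(a):P_na=b\}.$$

Its sublevel sets are the compact sets $P_n\{\psi\le t\}$. Also $\psi_n(0)=0$ and $\psi_n(b)\ge|b|^2/(2\|K\|)$. Every positive multiple of $\psi_n$ therefore satisfies (C1)–(C3).

Let $\mathcal S$ be the set of noises on $H$ with $\Psi_\nu\le\psi$. It is convex and weakly closed, hence a Baire space, and it contains $N(0,2K)$. Mixing with this measure shows that the noises satisfying $\Psi_\nu\le\theta\psi$ for some $\theta\in(0,1)$ are dense in $\mathcal S$.

Consider closed balls $B=\bar B(x,r)$, with $x$ in a fixed countable dense set and $r>0$ rational, and rationals $0<t<\inf_{\bar B(x,2r)}\psi$. Writing $P_n\nu$ for the image measure, put:

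$$\mathcal U_{B,t}:=\bigcup_n\{\nu\in\mathcal S:\Psi_{P_n\nu}>t\text{ on }P_nB\}.$$

This set is open, because each $P_nB$ is compact. By data processing, its elements satisfy $\Psi_\nu>t$ on $B$.

To prove that it is dense, fix $t'$ with $t<t'<\inf_{\bar B(x,2r)}\psi$. We claim that $\psi_n>t'$ on $P_nB$ for all large $n$. Indeed, if $\psi(a)\le t'$ and $P_na\in P_nB$, then:

$$|a-x|\le r+|(I-P_n)(a-x)|.$$

The last term tends to zero uniformly on the compact set $\{\psi\le t'\}$. For large $n$ this would place $a$ in $\bar B(x,2r)$, which is impossible.

Now take $\nu$ with $\Psi_\nu\le\theta\psi$, and increase $\theta<1$ if necessary so that $\theta t'>t$. Data processing gives $\Psi_{P_n\nu}\le\theta\psi_n$. By Theorem 2, there is a noise $\mu_n$ on $P_nH$ with profile exactly $\theta\psi_n$, within distance $1/n$ of $P_n\nu$ in the bounded Lipschitz metric. On $P_nH\oplus(I-P_n)H$, define:

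$$\nu_n:=\mu_n\otimes N\big(0,(1-\theta)^{-1}(I-P_n)K\big).$$

By the chain rule:

$$\Psi_{\nu_n}(a)=\theta\psi_n(P_na)+\frac{1-\theta}2\|(I-P_n)a\|_K^2\le\psi(a).$$

By the claim, $\nu_n\in\mathcal U_{B,t}$ for large $n$. Moreover $\nu_n\to\nu$ weakly, since $P_n\nu\to\nu$ weakly and $\operatorname{Tr}((I-P_n)K)\to0$. This proves density.

By Baire's theorem, some $\nu$ lies in every $\mathcal U_{B,t}$. Whenever $0<t<\psi(a)$ with $t$ rational, lower semicontinuity provides an admissible ball $B\ni a$. Hence $\Psi_\nu=\psi$. ∎

### Proof of Theorem 4

Let $Z$ be the sum of the weights in use, $\pi_k:=v_k/Z$, and $e_j:=\sum_kd(\pi_k,\pi_{k-j})$. Under a shift by $(j+\theta)C$, with $j\in\mathbb Z$ and $0<\theta<1$, a fraction $1-\theta$ of step $k$ is compared with step $k-j$. The rest is compared with step $k-j-1$. The profile therefore satisfies:

$$\Psi(jC)=e_j,\qquad\Psi((j+\theta)C)=(1-\theta)e_j+\theta e_{j+1}.\tag{8}$$

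Clearly $e_0=0$. In the two-sided case $e_{-j}=e_j$. In the one-sided case $e_j=\infty$ for $j<0$, since $\pi_0>0=\pi_{-j}$.

For $j\ge2$, the term of $e_j$ with $k=-L-i$ is at least:

$$Z^{-1}e^{-\beta T_i}\big(\beta(T_{i+2}-T_i)-1\big).$$

Since $T_i\ge i$ and $T_{i+2}-T_i\ge e^{T_{i+1}/2}\ge\exp(\frac12e^{T_i/2})$, these terms are unbounded in $i$. Hence $e_j=\infty$.

By (8), it remains to arrange that $e_1=\varepsilon C$. With $\sigma=1$ in the two-sided case and $\sigma=0$ in the one-sided case, direct summation gives:

$$e_1=\frac\beta Z\sum_{i\ge0}\big(e^{-\beta T_i}-\sigma e^{-\beta T_{i+1}}\big)e^{T_i/2}.$$

For $\beta\ge1$ the summands lie in $[0,e^{-i/2}]$. The normaliser $Z\ge L+1$ is continuous and non-increasing in $\beta$. Thus $e_1$ is continuous in $\beta$ and is at most $3/(L+1)$ at $\beta=1$. The term $i=0$ shows that $e_1\to\infty$ as $\beta\to\infty$. Choose $L\ge3/(\varepsilon C)$ and apply the intermediate value theorem.

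For the last claim, suppose that $p=e^{-V}$, with $V$ convex, has one of the two profiles. Both are linear on $[0,C]$, so:

$$0=\Psi_p(C)-2\Psi_p(C/2)=\int p(x)\big(V(x-C)-2V(x-C/2)+V(x)\big)\,dx.$$

The integrand is non-negative. Hence $V$ is finite and affine on $[x-C,x]$ for almost every $x$ in the interval $\{V<\infty\}$. That interval is then unbounded below, and $V$ is affine on its interior. It follows that $\Psi_p$ is finite on all of $[0,\infty)$, a contradiction. ∎

### Proof of Theorem 5

The uniform law on $[0,1]$ has profile $\delta(\cdot\mid\{0\})$, and $S$ has the same law under both measures. In part 1, independence and the chain rule give:

$$D[\mathbb Q\|\mathbb P_\alpha]=\tfrac12\|K\alpha-y\|_K^2+\mathbb E[\psi_{\rm reg}(\alpha)]+\delta(\mathbb E[\alpha]\mid\{0\}).$$

The first term equals $\frac12\langle\alpha,K\alpha\rangle-\langle\alpha,y\rangle+\frac12\|y\|_K^2$, which proves the identity.

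In part 2, the Gaussian term is $\frac12\langle\alpha,K\alpha\rangle-2\langle\alpha,y\rangle+2\|y\|_K^2$. The channel contributes:

$$\mathbb E[\psi_{\rm bin}(Y\alpha)]=\langle\alpha,y\rangle+\mathbb E[\delta(Y\alpha\mid[0,C])].$$

Adding these two terms and $\delta(\mathbb E[\alpha]\mid\{0\})$ gives the result. ∎

### Proof of Theorem 6

The conjugate $\rho^*$ is non-negative, convex and lower semicontinuous, and $\rho^*(0)=0$. By Theorem 1 and convexity, it is a profile exactly when it satisfies (C2).

Suppose that $\rho(r)\le Ar^2$ for $|r|\le r_0$, with $A,r_0>0$. Taking $r=a/(2A)$ gives $\rho^*(a)\ge a^2/(4A)$ for $|a|\le2Ar_0$. Since $\rho^*$ is non-decreasing along each ray from the origin, (C2) follows.

Conversely, (C2) and convexity give $\rho^*(a)\ge c\min(a^2,|a|)$. For $|r|\le c$ we then have $\rho(r)=\sup_a\{ar-\rho^*(a)\}\le r^2/(4c)$. ∎
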